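# Efficient distillation needs as much data as learning from scratch

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theory of PAC-distillation [BA24], a model that has a small equivalent can be distilled from almost no data, provided that computation is free. How much of this saving survives in polynomial time was left open. We prove that it can vanish entirely, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Our main example is an ensemble of linear classifiers on $\{0,1\}^d$ whose majority vote equals a single linear classifier. That classifier can be recovered from no data in exponential time, or learned from $O(d/\epsilon)$ labels in polynomial time. We show that with $o(d/\epsilon)$ samples, no polynomial-time algorithm can make the ensemble even 1% shorter while keeping error $\epsilon$. The algorithm may read every weight and use any format for the student. Under the nonuniform exponential time hypothesis, the bound persists up to time $2^{d/\mathrm{polylog}\,d}$.

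We prove a similar result for networks that compute decision trees, and we embed every PAC-learning problem in a distillation problem without lowering its learning curve. The assumption is necessary: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then distillation is efficient and data-free whenever it is possible at all.

## 1 Introduction

Distillation turns a large trained model, the *teacher*, into a smaller *student* with nearly the same predictions [BCN06, HVD15]. A distiller knows far more than a learner does, since it holds the teacher's weights. One therefore expects it to need far less data.

Boix-Adserà [BA24] made this expectation precise. He proved that when a class can be distilled to arbitrary accuracy, no samples are needed on a finite input space, and $O(\log(1/\delta)/\epsilon)$ suffice on a countable one. Neither bound depends on the complexity of the models. His algorithms are not efficient, however, and he raised two questions [BA24, Sections 1.1.3 and 6]:

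1. *How does the data needed for distillation trade off against the computation allowed?*
2. *Does a natural distillation problem have a statistical-computational gap?*

### 1.1 Contributions

We answer both questions.

- **A tight gap for ensembles**: We determine the sample complexity of efficiently distilling an ensemble that computes a linear classifier. It equals that of learning, up to a constant factor. We also treat networks that compute decision trees; see Section 3.
- **A general reduction from learning to distillation**: Every concept class gives rise to teachers whose weights do not improve on its optimal learning curve; see Section 4.
- **A necessary and sufficient assumption**: These gaps exist if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$; see Section 5.

#### 1.1.1 Distilling an ensemble

Compressing an ensemble is the original distillation task [BCN06]. We consider a very favorable case of it, in which one linear classifier can replace the whole ensemble on every input.

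> **Informal Theorem 1.1.** Let the teacher be a majority vote of polynomially many linear classifiers on $\{0,1\}^d$, promised to equal a single linear classifier. If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then the following holds at error $\epsilon$.
>
> | Time | Samples | Achievable student |
> |---|---|---|
> | $2^{O(d)}$ | $0$ | one linear classifier |
> | $\mathrm{poly}(d,1/\epsilon)$ | $O(d/\epsilon)$ | one linear classifier, using only labels |
> | $\mathrm{poly}(d)$ | at most $cd/\epsilon$ | nothing below 99% of the teacher's length |
>
> Here $c>0$ is a constant and $\epsilon\le c$. Under the nonuniform exponential time hypothesis (ETH), the last row extends to time $2^{d/\mathrm{polylog}\,d}$.

Thus extra computation buys at most a constant factor in data until it is nearly enough to enumerate all inputs.

**Remark 1.2 (Why NP-hardness of verification is not enough).** It is NP-hard to decide whether a given part of a model ever affects its output. This does not prove the theorem, because a student in an unknown format need not reveal which parts it has dropped. To test the student, a reduction needs an input that uses such a part. That input is the very witness the reduction is looking for. The reduction must also supply $\Omega(d)$ other witnesses as samples.

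We avoid both difficulties by placing the hard instance in a part of the teacher that the data *never* uses. An efficient distiller cannot tell weights that no input reaches from weights that the sample happened to miss, so it must keep almost all of them.

#### 1.1.2 General theory

> **Informal Theorem 1.3.** If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then every learning problem embeds in a distillation problem with two properties. It needs no data statistically, and efficient distillers do no better on it than the best learner with the same number of samples. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then every distillable class can be distilled efficiently from no data.

These results concern worst-case teachers, as the definition of PAC-distillation does. We do not claim that ordinary training produces the hard ones.

### 1.2 Related work

**Mathematical analyses of distillation.** Efficient distillers are known under structural assumptions on the teacher's representation [BA24, LW26]. Finding the smallest decision tree that exactly matches a forest is NP-hard [VS20]. That result fixes the student's format and does not concern data. The recent work [Pre27] relates distillation attacks against a server to agnostic learning. In our setting the weights are public and the function is easy to learn.

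**Computational sample complexity.** Gaps between the data needed by bounded and unbounded learners go back to [DGR99]. Angluin and Kharitonov [AK95] used signatures to make membership queries useless. Closest to our work, Blanc, Koch, Strassle and Tan [BKST25] derive sample lower bounds for efficient improper learners from NP-hardness. By limiting the sample size they avoid the barriers of [ABX08], as we do. Hirahara [Hir22] proves NP-hardness of learning programs of nearly minimum length. These learning problems do not give the algorithm a description of the target, and handling that description is our main task.

**Incompressibility.** Programs and ciphertexts that resist compression have been studied under cryptographic assumptions [Dzi06, DLPR13, GWZ22]. Section 4 borrows the idea of masking a bit with an extractor from [Dzi06, GWZ22]. Our locks use the familiar idea of proving one of two statements [FS90], and they are a form of equivocal commitment. Compression of NP instances is studied in [HN10, FS11]. The hard distributions in Lemma 3.1 come from the minimax argument of Lipton and Young [LY94].

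### 1.3 Notation

We write $[k]=\{1,\dots,k\}$ and $\mathrm{error}_{f,\mathcal D}(g)=\mathbb P_{x\sim\mathcal D}[g(x)\ne f(x)]$. Logarithms are in base two, and $H_2$ is the binary entropy function. Circuits may use all gates of fan-in two. The letter $C$ denotes a sufficiently large absolute constant.

## 2 PAC-distillation with bounded computation

A *teacher class* $\mathcal F$ is a set of bit strings of a common length $\mathrm{len}(\mathcal F)$, each describing a function $f:\{0,1\}^d\to\{0,1\}$. We use the definition of [BA24], except that the distiller may choose its own student class.

> **Definition 2.1 (Distiller).** A distiller with $n$ samples, *budget* $S$ and *cost* $T$ is a pair of circuits $(\mathcal A,U)$ with at most $T$ gates in total. The circuit $\mathcal A$ receives the teacher's description, $n$ i.i.d. samples from an unknown distribution $\mathcal D$, and random bits. It outputs $\sigma\in\{0,1\}^S$. The student is the function $U(\sigma,\cdot)$.
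>
> The pair *$(\epsilon,\delta)$-distills* $\mathcal F$ if, for every $f\in\mathcal F$ and every $\mathcal D$, the student has error at most $\epsilon$ with probability at least $1-\delta$.

A family of distillers is *efficient* if its cost is polynomial in $d$. This covers every polynomial-time procedure based on pruning, quantization, soft labels, hidden activations or synthetic data. The evaluator $U$ is not charged to the budget, and it may be larger than the teacher.

## 3 Two case studies in the data cost of distillation

### 3.1 A building block: hiding a table behind locks

Let $V_\nu(y,w)$ be a universal circuit. It takes a program $y\in\{0,1\}^\lambda$ for a circuit with $\nu$ inputs and $2\nu$ gates, and evaluates that circuit on $w\in\{0,1\}^\nu$. Its size and $\lambda$ are both $O(\nu\log\nu)$, and programs can be computed from circuits in polynomial time [Val76]. We call $w$ a *witness* for $y$ if $V_\nu(y,w)=1$.

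Let $\mathsf{sat}(\nu)$ be the size of the smallest circuit deciding whether $y$ has a witness. Define $\mathsf{usat}(\nu)$ in the same way, under the promise of at most one witness. We use two standard facts.

- Each of these functions is polynomially bounded if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. For $\mathsf{usat}$ this follows from [VV86].
- *Nonuniform ETH* asserts that for some $a>0$, 3SAT on $\nu$ variables has no circuits of size $O(2^{a\nu})$. By the sparsification lemma [IPZ01], it implies $\mathsf{sat}(\nu)\ge2^{\Omega(\nu)}$ for infinitely many $\nu$.

A *$T$-hard pair* consists of a distribution $\mathcal Y$ on programs with a witness and a distribution $\mathcal N$ on programs without one, such that no circuit of size $T$ distinguishes them with advantage above $1/T$. We do not require that they can be sampled efficiently.

> **Lemma 3.1 (Hard pairs; cf. [LY94]).** If $\mathsf{sat}(\nu)>C\lambda T^3$, then a $T$-hard pair exists. If $\mathsf{usat}(\nu)>C\lambda T^3$, then one exists in which every program in the support of $\mathcal Y$ has exactly one witness.

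The proof is in Appendix A.1. Fix a hard pair for the rest of this subsection.

> **Definition 3.2 (Locks).** A *lock for* $\alpha\in\{0,1\}^\ell$ is an array $L=(y_{q,0},y_{q,1})_{q\in[\ell]}$ of independent programs, with $y_{q,\alpha_q}\sim\mathcal Y$ and $y_{q,1-\alpha_q}\sim\mathcal N$. In an *open lock*, all $2\ell$ programs are drawn independently from $\mathcal Y$. In either case, $\mathrm{key}(L,\alpha)$ lists the lexicographically first witnesses of the programs $y_{q,\alpha_q}$.

Keys are verified by the circuit
$$\mathrm{Check}(L,\alpha,w)=\bigwedge_{q\in[\ell]}V_\nu(y_{q,\alpha_q},w_q),$$
which has size $O(\ell\nu\log\nu)$. A lock for $\alpha$ is *binding*: $\mathrm{Check}(L,\alpha',w)=1$ forces $\alpha'=\alpha$. An open lock has a key for every string. The next lemma says that the two kinds look alike even to someone who holds a key.

> **Lemma 3.3 (Opening the locks).** Suppose the pair is $T$-hard. Let $\xi$ be any random variable, and let $\alpha_1,\dots,\alpha_k\in\{0,1\}^\ell$ be functions of $\xi$.
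>
> In the *real experiment*, independently draw a lock $L_j$ for each $\alpha_j$. In the *open experiment*, draw $k$ open locks independently of each other and of $\xi$. In both, put $w_j=\mathrm{key}(L_j,\alpha_j)$.
>
> Consider an event that, for each fixed $\xi$, is decided from $(L_j,w_j)_{j\in[k]}$ by a circuit of size $T$. Its probabilities in the two experiments differ by at most $k\ell/T$.

*Proof.* Condition on $\xi$ and on the $k\ell$ programs selected by the strings $\alpha_j$. These have the same joint law in both experiments, and they determine all the keys. The other $k\ell$ programs are i.i.d. from $\mathcal N$ in one experiment and from $\mathcal Y$ in the other.

Switch them one at a time. At each step, fix all programs except the one being switched. The event is then decided by a circuit of size $T$ in that one program, so its probability moves by at most $1/T$. ∎

We will build teachers that store a long table, of which only $k$ locked places can be reached.

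> **Definition 3.4 (Hidden table).** Let $\Omega\subseteq\{0,1\}^\ell$ be an ordered set of $t$ addresses, and let $R$ range over $\{0,1\}^\Omega$. The class $\mathcal F$ *hides $t$ bits behind $k$ locks at cost $T_0$* if there are two circuits of size at most $T_0$:
>
> - $\mathrm{Build}(R,L_1,\dots,L_k)$, which outputs a string of length $\mathrm{len}(\mathcal F)$;
> - $\mathrm{Point}(j,L,\alpha,w,R)$, which outputs a point of $\{0,1\}^d$ and depends on $R$ only through the entries that precede $\alpha$.
>
> Whenever each $L_j$ is a lock for some $\alpha_j\in\Omega$, with key $w_j$, we require that Build outputs a teacher $f\in\mathcal F$ and that
> $$f(x_j)=R_{\alpha_j},\qquad\text{where }x_j=\mathrm{Point}(j,L_j,\alpha_j,w_j,R).$$

> **Lemma 3.5 (A hidden table cannot be shortened without data).** Let $0<\gamma<1$, and define $\rho<1/2$ by $H_2(\rho)=\gamma/2$. Suppose that $\mathcal F$ hides $t$ bits behind $k$ locks at cost $T_0$, using a $T'$-hard pair with $T'\ge Ck(T+T_0)$. Let $\epsilon\le\rho/5$.
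>
> Consider a distiller of cost $T$, with budget $S\le(1-\gamma)t$ and $n\le\rho k/(20\epsilon)$ samples. There are $f\in\mathcal F$ and $\mathcal D$ on which it achieves error at most $\epsilon$ with probability at most
> $$k2^{-\gamma t/2}+2e^{-\rho k/16}+k\ell/T'.$$

*Proof.* Choose $R$ and $\alpha_1,\dots,\alpha_k\in\Omega$ independently and uniformly. Draw the locks, and form the teacher and the points $x_j$. As in the classical lower bound for learning [EHKV89], put $\beta=5\epsilon/\rho$ and
$$\mathcal D=(1-\beta)\delta_{x_0}+\frac\beta k\sum_{j=1}^k\delta_{x_j},\qquad x_0=0^d.$$
Generate the samples by drawing their indices from $\{0,\dots,k\}$. Let $\xi$ consist of $R$, the addresses, these indices and the distiller's random bits.

Let $\mathcal E$ be the event that $U(\sigma,x_j)\ne R_{\alpha_j}$ for fewer than $\rho k/4$ values of $j\in[k]$. In the real experiment, error at most $\epsilon$ implies $\mathcal E$, because $\beta\rho/4>\epsilon$. For fixed $\xi$, a circuit of size $Ck(T+T_0)$ decides $\mathcal E$. By Lemma 3.3, we may bound its probability in the open experiment and add $k\ell/T'$. In that experiment the teacher may fall outside $\mathcal F$, but $\mathcal A$ still outputs $S$ bits.

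*No short string predicts the table.* Fix the open locks, an index $j$ and a string $\sigma$. At address $\alpha$, consider the prediction
$$U\big(\sigma,\mathrm{Point}(j,L_j,\alpha,\mathrm{key}(L_j,\alpha),R)\big).$$
It depends only on entries of $R$ before $\alpha$. So $R$ can be reconstructed, entry by entry, from the set of addresses where the prediction is wrong. Hence at most $2^{H_2(\rho)t}$ tables have fewer than $\rho t$ mistakes.

The table is independent of the open locks. By a union bound, except with probability
$$k\,2^S\,2^{H_2(\rho)t-t}\le k2^{-\gamma t/2},$$
every pair $(j,\sigma)$ makes at least $\rho t$ mistakes.

*Unseen addresses are fresh.* The expected number of samples with nonzero index is $n\beta\le k/4$. Except with probability $e^{-k/12}$, at least $k/2$ indices are therefore unseen.

Condition on the locks, the table, the sample indices, the random bits and the addresses of the seen indices. This fixes $\sigma$. The unseen addresses remain independent and uniform. Outside the two exceptional events, at least $k/2$ indices thus produce mistakes independently, each with probability at least $\rho$. A Chernoff bound gives $\mathcal E$ conditional probability at most $e^{-\rho k/16}$.

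Add these bounds and use $e^{-k/12}\le e^{-\rho k/16}$. Finally, fix $f$ and $\mathcal D$ by averaging in the real experiment. ∎

### 3.2 Warm-up: networks that compute decision trees

Let $\mathcal F_{\rm CNF}(d,M,k)$ be the class of CNF formulas with at most $M$ clauses that accept at most $k$ inputs. Such a teacher is a ReLU network with one hidden layer and weights in $\{-1,0,1\}$, where each unit detects a violated clause. It implicitly computes a decision tree with at most $kd+1$ leaves.

These functions are easy to learn. Listing the positive examples seen takes at most $kd+1$ bits. The expected error of the list is
$$\sum_{x:f(x)=1}\mathcal D(x)(1-\mathcal D(x))^n\le\frac{k}{n+1},$$
so $O(k/\epsilon)$ samples suffice.

> **Theorem 3.6.** There is a constant $c>0$ such that the following holds. Let $k\ge d$ and $M\ge10kd$ be polynomially bounded in $d$, and let $\epsilon\le c$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient distiller with budget at most $M/8$ and at most $ck/\epsilon$ samples can $(\epsilon,0.99)$-distill $\mathcal F_{\rm CNF}(d,M,k)$ for all large $d$.

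*Proof.* Let $k'$ and $t=2^\ell$ be the largest powers of two not exceeding $k$ and $M/2$, respectively. Put $\Omega=\{0,1\}^\ell$ and $\nu=\lfloor\sqrt d\rfloor$. By Lemma 3.1, for any polynomial $T'(d)$, a $T'$-hard pair with unique witnesses exists for infinitely many $d$.

The teacher's input consists of an index $j\in[k']$ and one bit for each wire of $\mathrm{Check}(L,\alpha,w)$, including its input wires. For large $d$, this fits in $d$ coordinates. The clauses require that:

1. every gate is evaluated correctly, the output is 1, and unused coordinates are 0;
2. if the index is $j$, then each bit of $L$ equals the corresponding bit of $L_j$;
3. $\alpha$ differs from each address at which $R$ is zero.

There are at most $5d+kd+t\le M$ clauses.

By binding and uniqueness of witnesses, exactly one input $x_j$ with index $j$ satisfies the first two groups. It satisfies the third group exactly when $R_{\alpha_j}=1$. So the class hides $t$ bits behind $k'$ locks at polynomial cost. Since $M/8\le t/2$, Lemma 3.5 applies with $\gamma=1/2$. For a large enough polynomial $T'$, it bounds the success probability by $o(1)$ along infinitely many $d$. ∎

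### 3.3 Ensembles that compute a linear classifier

For odd $M$, let $\mathcal F_{\rm ens}(d,M,b)$ consist of the ensembles
$$f(x)=\mathrm{Majority}\big(\mathbf 1[F_1(x)\ge0],\dots,\mathbf 1[F_M(x)\ge0]\big)$$
that agree with some linear classifier on all of $\{0,1\}^d$. Each $F_i$ is an affine function whose coefficients are $b$-bit signed integers. Thus $\mathrm{len}(\mathcal F_{\rm ens})=M(d+1)b$.

The upper bounds are classical, and we recall their proof in Appendix A.2.

> **Proposition 3.7.** From $n$ labeled samples of $f\in\mathcal F_{\rm ens}$, one can compute in polynomial time a linear classifier with $O(d^2\log d)$ bits and expected error at most $(d+1)/(n+1)$. With no samples, one can compute an exactly equivalent classifier of this length in time $2^{O(d)}\mathrm{poly}(M,b)$.

Our main result is a matching lower bound, which we state as an unconditional reduction.

> **Theorem 3.8 (Shortening an ensemble is as costly as learning it).** For every $0<\gamma<1$ there is $c>0$ such that the following holds for all large $d$. Let $M$ be odd, let $b\le d/\log d$, and let $\nu\ge2$ satisfy
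> $$\nu\log\nu\cdot\log d\cdot\log(Md)\le cb.$$
> Let $\epsilon\le c$. Suppose that a distiller of cost $T$, with
> $$n\le cd/\epsilon\quad\text{samples and budget}\quad S\le(1-\gamma)M(d+1)b,$$
> $(\epsilon,0.99)$-distills $\mathcal F_{\rm ens}(d,M,b)$. Then $\mathsf{sat}(\nu)\le(TMd)^{O(1)}$.

> **Corollary 3.9.** Let $M$ be odd and polynomially bounded in $d$. Suppose that distillers as in Theorem 3.8 exist for all large $d$.
>
> (a) If $b=\lceil d^\kappa\rceil$ for a fixed $0<\kappa<1$, their cost is not polynomially bounded, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.
>
> (b) Assume nonuniform ETH. If $b=\lfloor d/\log d\rfloor$, their cost is $2^{\Omega(d/\log^4d)}$ for infinitely many $d$. If $b=\lfloor\log^5d\rfloor$, it is $d^{\Omega(\log d)}$ for infinitely many $d$.

*Proof.* Apply Theorem 3.8 with $\nu=\lfloor c'b/\log^3d\rfloor$ for a small constant $c'$. In each case, $\nu$ takes every sufficiently large integer value as $d$ grows. ∎

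**Significance of this result.** Take $M\ge d^2$ and a constant failure probability. For every budget between $Cd^2\log d$ bits and 99% of the teacher, the sample complexity of efficient distillation is $\Theta(d/\epsilon)$. Above this threshold the weights are unnecessary, and below it they cannot be compressed. The statistical sample complexity is zero throughout.

#### 3.3.1 Proof of Theorem 3.8

We hide a table in the low-order bits of the weights. On most inputs all voters will agree. On the remaining inputs they will tie, apart from one pivotal voter who reads the table.

**Coordinates.** An address is a triple $\alpha=(a,l,p)$ naming a voter, a column and a bit position. Write these in binary, using $\lfloor\log M\rfloor+1$ bits for $a$ and $\lfloor\log d\rfloor+1$ bits for each of the others. Thus $\ell=O(\log(Md))$.

Implement Check with NAND gates. Add wires computing the products $a_0a_h$, where $a=\sum_h2^ha_h$. The input $x$ has four blocks:

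- one bit for each wire of this circuit and one slack bit for each gate, for a total of $r=O(\ell\nu\log\nu)$ bits;
- a selector $s\in\{0,1\}^k$, where $k=\lfloor\gamma d/8\rfloor$;
- an integer $\theta\in[0,2^B)$ written in binary, where $B=\lfloor(1-\gamma/8)b\rfloor$;
- a column selector $z\in\{0,1\}^m$, where $m=d-r-k-B$.

The hypothesis on $\nu$ gives $r\log d=O(cb)$. In particular, $r+B=o(d)$.

Let $\Omega=[M]\times[m]\times[B]$, ordered lexicographically. For large $d$, its size satisfies
$$t=MmB\ge(1-\gamma/2)M(d+1)b.$$
Since $1-\gamma\le(1-\gamma/2)^2$, we have
$$S\le(1-\gamma/2)t.\tag{3.1}$$
Write $W_{a,l}$ for the integer with binary digits $R_{(a,l,1)},\dots,R_{(a,l,B)}$, most significant first.

**One hyperplane checks the locks.** Below, $L$, $a$ and $l$ denote the values on the input wires of Check. Call $x$ *well formed* if it satisfies the following linear equations:

1. $\sum_js_j=1$, and $L=\sum_js_jL_j$ bit by bit;
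2. $\sum_hz_h=1$ and $\sum_hhz_h=l$;
3. $u+v+2g-e=2$ for each NAND gate with inputs $u,v$, output $g$ and slack $e$;
4. the output wire of Check equals 1.

Given bits $u,v$, the gate equation has exactly one Boolean solution $(g,e)$, and in it $g=\mathrm{NAND}(u,v)$. By binding, a well-formed input with $s_j=1$ therefore carries the address $\alpha_j=(a^{(j)},l^{(j)},p^{(j)})$.

Write the equations as $E_0(x)=E_1(x)=\dots=0$. There are at most $r+4$ of them. Each $E_q$ has integer coefficients of magnitude at most $d^2$, and satisfies $|E_q|\le d^2$ on the cube. As in the standard reduction to subset sum, set
$$E(x)=\sum_q(d^2+1)^qE_q(x).$$
The first nonzero $E_q(x)$, if there is one, is not divisible by $d^2+1$. Hence $E(x)=0$ exactly when $x$ is well formed.

**Making one voter pivotal.** Define the affine functions
$$Q(x)=1-2a_0,\qquad P(x)=a-2\sum_h2^h[a_0a_h],\qquad\Delta_i(x)=(-1)^i\big(P(x)-iQ(x)\big),$$
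where $[a_0a_h]$ is the coordinate of the corresponding wire. On the whole cube, $|\Delta_i|\le5M$. On a well-formed input,
$$\Delta_i(x)=(-1)^{i+a}(a-i).$$
This vanishes only at $i=a$. Along the remaining $M-1$ indices its sign alternates, including across the gap, where $\Delta_{a-1}<0<\Delta_{a+1}$. Since $M-1$ is even, exactly half of these values are positive.

**The teacher.** Put $\Lambda=2^B(5M+d+1)$ and
$$F_i(x)=\Lambda E(x)+2^B\Delta_i(x)+\sum_{h=1}^mW_{i,h}z_h-\theta.\tag{3.2}$$
The coefficients have $B+O(r\log d)=B+O(cb)$ bits. This is at most $b$ when $c$ is small enough in terms of $\gamma$.

If $E(x)\ne0$, the first term of (3.2) dominates, and every voter outputs $\mathbf 1[E(x)>0]$.

If $E(x)=0$, the last two terms equal $W_{i,l}-\theta$, which has magnitude below $2^B$. Every voter $i\ne a$ then follows the sign of $\Delta_i$, and these votes cancel. The majority is the vote of voter $a$, namely $\mathbf 1[W_{a,l}\ge\theta]$.

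On a well-formed input, the selector $s$ determines $(a,l)$. Combining the two cases gives
$$f(x)=\mathbf 1\Big[\Lambda E(x)+\sum_{j=1}^kW_{a^{(j)},l^{(j)}}\,s_j-\theta\ge0\Big]\qquad\text{for all }x\in\{0,1\}^d.$$
This is a single linear classifier, so $f\in\mathcal F_{\rm ens}(d,M,b)$.

**The data.** To form $x_j$ for the address $\alpha_j=(a,l,p)$, let $s$ select $j$ and let $z$ select $l$. Fill in the wires and slack bits by running the circuit on $(L_j,\alpha_j,w_j)$. Give $\theta$ the binary digits
$$R_{(a,l,1)},\dots,R_{(a,l,p-1)},1,0,\dots,0.$$
This way of reading a bit through a comparison is familiar from communication complexity [MNSW98]. The point $x_j$ is well formed and uses only entries of $R$ before $\alpha_j$. Moreover, $W_{a,l}\ge\theta$ exactly when $R_{(a,l,p)}=1$. Thus $f(x_j)=R_{\alpha_j}$.

**Conclusion.** We have shown that $\mathcal F_{\rm ens}$ hides $t$ bits behind $k$ locks at cost $T_0=(Md)^{O(1)}$. Put $T'=Ck(T+T_0)+1000k\ell$.

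Suppose that a $T'$-hard pair exists. By (3.1), Lemma 3.5 applies with $\gamma/2$ in place of $\gamma$, once $c$ is small enough. It bounds the success probability on some $f$ and $\mathcal D$ by $0.001+o(1)$. This contradicts the assumed success probability of $0.01$.

So no such pair exists, and Lemma 3.1 gives $\mathsf{sat}(\nu)\le C\lambda T'^3=(TMd)^{O(1)}$. ∎

**Remark 3.10 (Generating hard teachers).** Suppose that $G$ is a length-doubling pseudorandom generator secure against circuits. Programs for the test $G(w)=u$, with $u$ pseudorandom or uniform outside the range of $G$, form a hard pair. This pair can be sampled efficiently up to negligible error. The teachers above can then be generated in polynomial time, and they are hard on average.

## 4 Computational theory: every learning problem is a distillation problem

Any learner can serve as a distiller [BA24]. We now prove a converse that applies to every concept class and loses no constant factor.

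Let $\mathcal C=\mathcal C_d$ be a class of functions from $\{0,1\}^d$ to $\{0,1\}$. Its *learning curve* $\mathrm{err}^*_{\mathcal C}(n)$ is the least worst-case expected error of a learner with $n$ labeled samples. The learner may be randomized, improper and computationally unbounded.

A *guarded concept* is a function $h(z)\wedge\Gamma(z,z')$, where $h\in\mathcal C$, the string $z'$ is an extra input, and the *guard* $\Gamma$ is an explicitly given circuit.

> **Theorem 4.1 (The weights do not improve the learning curve).** Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Let $n$ and $1/\eta$ be polynomially bounded in $d$. There is a polynomial $p$ such that, for every polynomially bounded positive multiple $t$ of $d$, some class of efficiently evaluable teachers has the following properties.
>
> (a) Each teacher consists of a guard $\Gamma$, described in at most $p(d)$ bits, and $t$ further bits. It computes $h\wedge\Gamma$ for some $h\in\mathcal C$.
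>
> (b) Each teacher has an exactly equivalent student of at most $p(d)$ bits.
>
> (c) For every efficient distiller with $n$ samples and budget $t-d$, and for infinitely many $d$, some teacher and distribution force expected error at least $\mathrm{err}^*_{\mathcal C}(n)-\eta$.

Since $t$ may be an arbitrarily large polynomial, the budget in (c) can be a $1-o(1)$ fraction of the teacher.

The error in (c) is the natural benchmark. Suppose that some point $z_0$ is labeled 0 by all concepts. Replace each sample that the guard rejects by $z_0$, run a learner, and conjoin its output with $\Gamma$. This matches the learner's worst-case error and uses only the guard and the labels.

*Proof.* Identify $\{0,1\}^d$ with the field $\mathbb F_{2^d}$. View $R\in\{0,1\}^t$ as a polynomial with $t/d$ coefficients. For $u,v\in\{0,1\}^d$, define
$$\mathrm{Ext}(R;u,v)=\langle R(u),v\rangle\bmod2.$$
We use the following form of the leftover hash lemma [ILL89], proved in Appendix A.3.

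> **Claim 4.2.** Let $R,u,v$ be independent and uniform, and let $\sigma$ be a function of $R$ with at most $2^{t-d}$ values. Then $(\sigma,u,v,\mathrm{Ext}(R;u,v))$ is within total variation distance $\sqrt{(t+1)2^{-d}}$ of $(\sigma,u,v,\pi)$, where $\pi$ is an independent uniform bit.

**The teachers.** Put $k=\lceil(n+1)^2/\eta\rceil$ and $\nu=d$. Given $h\in\mathcal C$, a string $R$ and triples $(z_j,u_j,v_j)_{j\in[k]}$, set
$$\pi_j=h(z_j)\oplus\mathrm{Ext}(R;u_j,v_j),\qquad\alpha_j=(z_j,u_j,v_j,\pi_j).$$
Let $L_j$ be any array of programs in which exactly those selected by $\alpha_j$ have witnesses.

An input has the form $x=(\alpha,j,w)$ with $\alpha=(z,u,v,\pi)$. Define
$$\Gamma(x)=\mathrm{Check}(L_j,\alpha,w),\qquad f(x)=\Gamma(x)\wedge\big(\pi\oplus\mathrm{Ext}(R;u,v)\big),$$
where $\Gamma=0$ if $j\notin[k]$. The class consists of all teachers obtained in this way.

If $\Gamma(x)=1$, then $\alpha=\alpha_j$, so $f(x)=h(z)$. The function is described by $\Gamma$ and the $k$ bits $h(z_j)$, whose total length does not depend on $t$. This proves (a) and (b).

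**The hard instances.** By the minimax theorem, there is a finitely supported prior on pairs $(h,\mathcal P)$ of a concept and a distribution under which every learner has expected error at least $\mathrm{err}^*_{\mathcal C}(n)-\eta/8$.

Draw $(h,\mathcal P)$ from this prior. Draw the $z_j$ i.i.d. from $\mathcal P$, and draw $R$ and all $u_j,v_j$ uniformly. Draw the locks from a $T'$-hard pair, where $T'$ is a sufficiently large polynomial. Such a pair exists for infinitely many $d$. Let $\mathcal D$ be uniform on the points $x_j=(\alpha_j,j,\mathrm{key}(L_j,\alpha_j))$.

Run the distiller on $n$ samples and test its student on one more. Let $\xi$ contain all the randomness except the locks. By Lemma 3.3, opening the locks changes the probability of a mistake by at most $\eta/8$. Drawing the $n+1$ indices without replacement changes it by at most $(n+1)^2/(2k)\le\eta/2$.

**Extracting a learner.** Let $J$ be the test index. Condition on the prior's draw, the open locks, all the $z_j$, the indices, the distiller's random bits, and the pairs $(u_j,v_j)$ with $j\ne J$. Now $\sigma$ is a function of $R$ alone, and the test input depends on $R$ only through $\pi_J$. By Claim 4.2, replacing $\pi_J$ with a fresh uniform bit changes the mistake probability by at most $\eta/8$ for large $d$.

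The resulting prediction can be simulated from $n$ labeled examples and an unlabeled test point. The simulator draws the open locks, $R$, the indices and the pairs $(u_j,v_j)$ itself. It computes the training bits $\pi_j$ from the labels, chooses $\pi_J$ uniformly, and finds keys by exhaustive search.

The simulator is a learner, so its error is at least $\mathrm{err}^*_{\mathcal C}(n)-\eta/8$. The four losses sum to less than $\eta$. Averaging over the real teachers and distributions proves (c). ∎

## 5 Statistical theory: data is needed only for computational reasons

It remains to show that the assumption $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ cannot be weakened. The following application of the minimax principle [Yao77, LY94] extends the zero-sample theorem of [BA24] to student classes that depend on $\epsilon$.

> **Proposition 5.1.** Let teachers and students have polynomial length and polynomial-size evaluators, and let $1/\epsilon$ be polynomially bounded. Suppose that for every teacher and every distribution, some student has error at most $\epsilon$.
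>
> Then an unbounded algorithm achieves expected error at most $\epsilon$ with no samples. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, an efficient distiller achieves expected error at most $2\epsilon$ with no samples.

The hypothesis holds whenever $(\epsilon,\delta)$-distillation is possible for some $\delta<1$, with any amount of time and data.

*Proof.* Fix $f$. By the minimax theorem, some distribution $\mu$ on students satisfies $\mathbb P_{g\sim\mu}[g(x)\ne f(x)]\le\epsilon$ for every $x$. Sampling from $\mu$ proves the first claim.

Let $K$ be the least power of two that is at least $3(d+1)/\epsilon$. Draw $K$ students from $\mu$. By a Chernoff bound and a union bound over $x$, with positive probability at most $2\epsilon K$ of them err at each input.

Finding a list with this property is a search problem in $\Sigma_2^p$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $\Sigma_2^p\subseteq\mathsf{P/poly}$, and a polynomial-size circuit finds such a list bit by bit. Output a uniformly random member of it. ∎

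> **Corollary 5.2 (A dichotomy).** The following are equivalent.
>
> (a) $\mathsf{NP}\subseteq\mathsf{P/poly}$.
>
> (b) Every problem satisfying the hypothesis of Proposition 5.1 has an efficient distiller with no samples and expected error at most $2\epsilon$.
>
> (c) For every constant $\epsilon>0$, some efficient distiller $(\epsilon,1/2)$-distills $\mathcal F_{\rm ens}(d,2d^2+1,\lceil\sqrt d\rceil)$ for all large $d$, using $o(d)$ samples and 99% of the teacher's length.

*Proof.* Proposition 5.1 gives (a) ⇒ (b). For (b) ⇒ (c), take as students the linear classifiers of Proposition 3.7, apply (b) at accuracy $\epsilon/4$, and use Markov's inequality. Corollary 3.9 gives (c) ⇒ (a). ∎

So an efficient way to remove 1% of these ensembles with sublinear data would yield efficient data-free distillers for every distillable class.

## 6 Extensions and future directions

**Structure that saves data.** Any general guarantee that efficient distillation saves data must assume something about how the teacher is built. It is not enough that the teacher computes a simple function. Which properties of trained networks suffice?

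**Low precision.** Corollary 3.9 reaches weights with polylogarithmically many bits under nonuniform ETH. Theorem 3.6 uses ternary weights, but for a different class of functions. Does the $\Omega(d/\epsilon)$ bound hold when both the voters and the equivalent linear classifier have polynomially bounded weights?

**Uniform algorithms.** Our lower bounds apply to uniform algorithms, but the equivalence in Corollary 5.2 concerns circuits. The reduction uses solved instances as advice. Does $\mathsf{NP}\not\subseteq\mathsf{BPP}$ suffice against uniform distillers?

## Appendix A Deferred technical proofs

### A.1 Proof of Lemma 3.1

Suppose that no $T$-hard pair exists. Consider the following game. One player chooses a program $y$ with a witness and a program $y'$ without one. The other chooses a circuit $\Phi$ of size $T$ and receives $\Phi(y)-\Phi(y')$.

The expected payoff depends only on the marginals of $y$ and $y'$, and circuits can be negated at no cost. So the value of the game exceeds $1/T$. By the minimax theorem, some distribution on circuits has acceptance probabilities $q(\cdot)$ satisfying $q(y)-q(y')>1/T$ for every such pair.

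By Hoeffding's inequality, some list of $O(\lambda T^2)$ circuits approximates $q$ to within $1/(3T)$ on all $2^\lambda$ programs. Thresholding their sum decides whether a witness exists, with $O(\lambda T^3)$ gates. This contradicts the hypothesis.

For the second statement, allow the first player to choose $y$ only among programs with exactly one witness. ∎

### A.2 Proof of Proposition 3.7

This is the support vector argument of [VC74]. For each labeled point, put $a_i=(2f(x_i)-1)(x_i,1)$. Let $v$ minimize $\|v\|^2$ subject to $\langle v,a_i\rangle\ge1$ for all $i$. This convex quadratic program is feasible and can be solved exactly in polynomial time.

By the optimality conditions and Carathéodory's theorem, $v$ is a nonnegative combination of at most $d+1$ linearly independent vectors $a_i$ whose constraints are tight. If these are the rows of $A$, then $v=A^\top(AA^\top)^{-1}\mathbf 1$. So $\det(AA^\top)\,v$ has integer entries with $O(d\log d)$ bits.

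Deleting any other point leaves $v$ unchanged. Among $n+1$ points, at most $d+1$ can therefore be misclassified when left out. By symmetry, the expected error from $n$ samples is at most $(d+1)/(n+1)$. Running the same program on all $2^d$ inputs proves the second claim. ∎

### A.3 Proof of Claim 4.2

Let $\chi=\mathbb E[(-1)^{\mathrm{Ext}(R;u,v)}\mid\sigma,u,v]$. The total variation distance in question is $\mathbb E|\chi|/2$.

Let $R'$ be a conditionally independent copy of $R$ given $\sigma$. Averaging over $v$ gives
$$\mathbb E\chi^2=\mathbb P[R(u)=R'(u)]\le\mathbb P[R=R']+t2^{-d},$$
since two distinct polynomials of degree less than $t$ agree at fewer than $t$ points. Each value taken by $\sigma$ contributes exactly $2^{-t}$ to $\mathbb P[R=R']$, so that probability is at most $2^{-d}$. The claim follows from the Cauchy–Schwarz inequality. ∎
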